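# Stability of the EIFM Algorithm Characterizes Gaussian Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EIFM algorithm fits a copula hidden Markov model (HMM) by substituting inference functions for margins for the M-step of EM. Its convergence theory rests on a spectral condition, and we ask for which copula families that condition is automatic. For analytic one-parameter copulas with location–scale margins, the bivariate answer is the normal family and no other. Every other family contains an open set of models in which EM converges locally while the true parameter repels EIFM. Two states can suffice. We find the exact small-dependence threshold for a Frank copula with normal margins. We also give a model in which, for every positive transition matrix, decoding becomes perfect and the rate of EM tends to zero while the rate of EIFM tends to infinity.

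## 1 Introduction

In a regular model, the linearization of the EM algorithm at the true parameter has all of its eigenvalues in $[0,1)$ (Dempster et al., 1977). The user therefore never has to verify local convergence. When the M-step is expensive or fragile, it is tempting to put some other consistent estimator in its place. This idea underlies the projection-solution method (Heyde and Morton, 1996), the ES algorithm (Elashoff and Ryan, 2004), iterative conditional estimation (Pieczynski, 2008) and robust mixture fitting (Sugasawa and Kobayashi, 2020).

Zimmerman, Craiu and Leos-Barajas (2022), henceforth ZCL, brought the idea to HMMs whose state-dependent distributions are built from copulas. Their *EIFM algorithm* updates each margin separately and then the copula, following the inference functions for margins (IFM) method of Joe and Xu (1996). They observe that it lacks the ascent property of EM, and they justify it under two hypotheses. Local convergence requires a certain spectral radius to be below one, and asymptotic normality requires a sensitivity matrix to be nondegenerate.

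With complete data, IFM costs only some efficiency (Joe, 2005), although the cost is rarely zero (Prokhorov and Schmidt, 2009). One might hope for the same with hidden states, at least when the states are easy to decode. This suggests a question which, to our knowledge, has not been studied: *for which copula families can the two hypotheses be taken for granted?*

We make three contributions. The main one is a characterization. EIFM avoids instability throughout a family, for every number of states, exactly when IFM loses no efficiency at all. In two dimensions this singles out the normal family, which is the model that copulas were introduced to generalize. Second, we show that both hypotheses can fail in a two-state version of the simulation design of ZCL, and we compute the threshold. Third, we show that accurate decoding and persistent states offer no protection.

Section 2 describes the model, linearizes the algorithm and presents the Frank example. Section 3 contains the characterization and the analysis of strong dependence. A discussion follows, and the regularity conditions and proofs are collected in the Appendix.

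## 2 A Copula-Based HMM and Its Rate Matrix

### 2.1 The General Model

Let $(X_t)$ be a stationary Markov chain on $K$ states. Its transition matrix $\Gamma$ has positive entries, and its stationary probabilities are $\nu_k$. Fix densities $f_1,\dots,f_d$ on $\mathbb R$, with $d\ge2$ and distribution functions $F_i$. For a family of copula densities indexed by $\theta$ in an open interval, put
$$h_\theta(y)=c\big(F_1(y_1),\dots,F_d(y_d)\mid\theta\big)\prod_i f_i(y_i).$$
Given the chain, the observations $Y_t$ are independent. In state $k$ they have the density $h_k$ obtained from $h_{\theta_k}$ by giving coordinate $i$ the location $\mu_{k,i}$ and the scale $\sigma_{k,i}$. The vector $\eta$ collects these parameters and the free entries of $\Gamma$, and $\eta_0$ is its true value. The initial distribution used in the E-step is held fixed, since one trajectory cannot estimate it consistently. The conditions of Section A.1 are assumed throughout.

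Let $s_k$ be the score of $h_k$. Let $\psi_k$ be the IFM vector, which consists of the marginal scores followed by the score for $\theta_k$. IFM is *efficient at $\theta$* if the components of $\psi_k$ and of $s_k$ span the same space when $\theta_k=\theta$. This does not depend on the locations or scales.

### 2.2 The Algorithm Near the Truth

Stack $\partial_\Gamma\log\gamma_{X_{t-1},X_t}$ and the vectors $\mathbb 1\{X_t=k\}\psi_k(Y_t)$ into one vector $\zeta_t(\eta)$. An EIFM iteration sends $\eta$ to a solution $\eta'$ of
$$\sum_{t=1}^T\mathbb E_\eta[\zeta_t(\eta')\mid Y_{1:T}]=0. \tag{1}$$
Near $\eta_0$ we take the root near $\eta_0$, which is locally unique. Using $s_k$ in place of $\psi_k$ gives the complete-data score increment $\zeta_t^{\rm EM}$ and the Baum–Welch algorithm. With $\mathbf Y=(Y_t)_{t\in\mathbb Z}$ and all quantities evaluated at $\eta_0$, define the *rate matrix*
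$$J=A^{-1}\sum_{t\in\mathbb Z}\mathbb E\operatorname{Cov}(\zeta_0,\zeta^{\rm EM}_t\mid\mathbf Y),\qquad A=\mathbb E[\zeta_0(\zeta_0^{\rm EM})^\top].$$
Replacing $\zeta_0$ by $\zeta_0^{\rm EM}$ gives $J_{\rm EM}$, the usual fraction of missing information, whose eigenvalues lie in $[0,1]$. We write $\rho(\cdot)$ for the spectral radius.

**Proposition 2.1.** *The matrices $J$ and $J_{\rm EM}$ are continuous in $\eta_0$. There is a neighbourhood $\mathcal B$ of $\eta_0$ such that, almost surely for all large $T$:*

1. *If $\det(I-J)\ne0$, then EIFM has exactly one fixed point $\hat\eta_T$ in $\mathcal B$, and $\hat\eta_T\to\eta_0$.*
2. *If $\rho(J)<1$, then every run started in $\mathcal B$ converges to $\hat\eta_T$.*
3. *If $\rho(J)>1$, then Lebesgue-almost every run started in $\mathcal B$ leaves $\mathcal B$.*

*The same statements hold for Baum–Welch with $J_{\rm EM}$.*

The matrix $A(I-J)$ is the limiting sensitivity matrix, which must be inverted in the sandwich variance. Thus $J$ governs both hypotheses of ZCL.

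We call $\eta_0$ *repelling* if $\det(I-J)<0$. In that case $J$ has a real eigenvalue above one, and damping cannot help. Indeed, the step $\eta+\Omega(\eta'-\eta)$ multiplies $\det(I-J)$ by $\det\Omega$, which is positive for any choice of positive coordinatewise step sizes.

### 2.3 Instability: an Illustration

The simulations in Section 5.1 of ZCL use Frank copulas and normal margins with a known standard deviation $\sigma$. The states shift both means by the same amount. Take two such states, with common Frank parameter $\theta>0$, with $\mu_2-\mu_1=\sigma\Delta(1,1)$, and with all transition probabilities equal to $1/2$. The four means, the two copula parameters and $\Gamma$ are estimated.

**Theorem 2.1.** *Let $\Delta^2=c\theta$ with $c>0$ fixed, and put*
$$c_*=\frac{\pi-\sqrt3}{2\pi^2+4\sqrt3\,\pi-27}\approx0.0972 .$$
*For all sufficiently small $\theta$ we have $\rho(J_{\rm EM})<1$. The truth is repelling if $c<c_*$, whereas $\det(I-J)>0$ if $c>c_*$. For each small $\theta$, there is also a separation $\Delta$ at which $A(I-J)$ is singular although $\rho(J_{\rm EM})<1$.*

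By continuity, the truth remains repelling under small changes of all parameters, including changes that make the states serially dependent. The theorem concerns small $\theta$, so it makes no claim about the particular values simulated by ZCL.

## 3 Theoretical Results

### 3.1 Analysis of a General Family

Our main result shows that this behaviour is not peculiar to the Frank copula. All states belong to the same family, and all of their parameters are estimated.

**Theorem 3.1.** *Fix $\theta$. The following are equivalent.*

1. *For every $K$ and every $\eta_0$ with $\theta_1=\dots=\theta_K=\theta$, we have $\rho(J)\le1$.*
2. *IFM is efficient at $\theta$.*

*If they fail, then for some $K$ there is a nonempty open set of parameters on which the truth is repelling and $\rho(J_{\rm EM})<1$. If they hold, then the coordinates of $h_\theta$ are mutually independent, except possibly for one pair, which is bivariate normal.*

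**Corollary 3.1.** *When $d=2$, we have $\rho(J)\le1$ for all $K$ and all $\eta_0$ if and only if every $h_\theta$ is bivariate normal. In that case $J=J_{\rm EM}$. When $d\ge3$, every exchangeable copula other than the independence copula admits repelling models. This includes the equicorrelated Gaussian copula with normal margins.*

The proof has three parts. First, many narrow states can hide a rare state everywhere except near finitely many chosen points, while remaining almost perfectly recognizable themselves. Stability then forces the score and the IFM vector to give the same orientation to every simplex of points. Second, two maps with this property are projectively equivalent. This is a relative of the fundamental theorem of projective geometry, and Goaoc et al. (2018) prove a rigidity theorem of this kind for planar measures. Third, the additive form of IFM forces the projective factor to be constant.

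### 3.2 Analysis under Strong Dependence

The preceding examples involve a state that is hard to detect, and their transition matrices are close to rank one. ZCL show that strong dependence within a state makes decoding easy (their Proposition 2.2), so one might expect it to stabilize the algorithm as well. It can do the opposite.

Take the Gaussian copula with correlation $\theta$. Let $f_1$ be the standard normal density and let $f_2$ be the density of $\sinh Z$ with $Z$ standard normal, a Johnson $S_U$ law. State 1 has density $h_\theta$, and state 2 is its translate by $(2a,2\sinh a)$. All twelve parameters are estimated.

**Theorem 3.2.** *Fix any $2\times2$ transition matrix with positive entries, and any $a>0$ outside a certain discrete set. As $\theta\to1$:*

1. *The expected zero-one loss of local decoding is $O((1-\theta)^{1/4})$.*
2. *$\rho(J_{\rm EM})\to0$.*
3. *$\rho(J)\ge c\,(1-\theta)^{-1/4}$ for some $c>0$.*

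*For all sufficiently large $a$, the bound in part 3 holds for the real part of an eigenvalue of $J$.*

The mechanism is geometric. The two states concentrate on curves that are tangent at one point, and few observations are ambiguous. However, a tiny displacement of one curve reassigns those observations. The marginal estimates then move the curve by far more than the original displacement.

## 4 Discussion

With complete data, the inefficiency of IFM inflates a variance. With hidden states, any amount of it makes the consistent root unstable somewhere in the family. Methods that maximize the full expected log-likelihood in blocks, such as ECM (Meng and Rubin, 1993; Kosmidis and Karlis, 2016), keep the ascent property. When EIFM is preferred, Proposition 2.1 suggests a check: simulate a long series from a plausible parameter and differentiate one iteration numerically.

Our results have limits. They are local, and do not describe where a repelled run ends up. In Theorem 3.1 the number of states depends on the family and may be large, and we do not know whether two states always suffice. Finally, only Lemmas A.4 and A.5 use the fact that the copula parameter is scalar. Extending them would cover vine copulas and $t$ copulas with unknown degrees of freedom.

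## A Appendix

### A.1 Regularity Conditions

**Assumption 1.** Each $f_i$ is positive and real-analytic on $\mathbb R$, and $h_\theta(y)$ is positive and real-analytic in $(y,\theta)$. For each $\theta$, the function $\dot\ell=\partial_\theta\log h_\theta$ is not identically zero.

**Assumption 2.** On each compact set of state parameters, the first two parameter derivatives of the joint and marginal log-densities are bounded by a function $\bar b(y)\ge1$. It satisfies $\int\bar b^2\sup h\,dy<\infty$, the supremum being over that set.

These hold for the Frank, Clayton ($\theta>0$) and Gaussian copulas with normal margins, and for the family in Theorem 3.2. In those cases $\bar b$ can be a polynomial and $\sup h$ has moments of all orders.

Write $\mathbb E_k$ for expectation under $h_k$, and put
$$\mathcal W_i=\operatorname{span}\{1,\ f_i'/f_i,\ y_if_i'/f_i\}.$$
This space has dimension three, since a linear relation would make $f_i$ an exponential or a power of a linear function.

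Assumption 2 allows differentiation under the integral sign. Consequently, the conditional expectation of $s_k$ given coordinate $i$ is the score of margin $i$, padded with zeros. It follows that $A_k=\mathbb E_k[\psi_ks_k^\top]=-\mathbb E_k[\partial\psi_k]$ is block triangular with positive definite diagonal blocks, so $\det A_k>0$. The matrix $A$ is block diagonal, with one block for $\Gamma$ and blocks $\nu_kA_k$.

We also use the standard forgetting property (Cappé et al., 2005, Section 4.3).

**(F)** Given any subset of the observations, the states form a Markov chain whose forward and backward kernels have Dobrushin coefficient at most $\varrho=1-\min_{j,k}\gamma_{j,k}$.

### A.2 Proofs

**Proof of Proposition 2.1.** Let $\Lambda_T(\eta',\eta)$ be the left side of (1) divided by $T$. Then
$$\partial_\eta\Lambda_T=T^{-1}\sum_{t,u}\operatorname{Cov}_\eta\big(\zeta_t(\eta'),\zeta^{\rm EM}_u(\eta)\mid Y_{1:T}\big).$$
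Work on a compact neighbourhood of $(\eta_0,\eta_0)$. By (F), the $(t,u)$ term is at most $C\varrho^{|t-u|}\bar b(Y_t)\bar b(Y_u)$. If $|t-u|\le m$, conditioning only on $Y_{t-2m},\dots,Y_{t+2m}$ changes it by at most $C\varrho^m\bar b(Y_t)\bar b(Y_u)$. The terms of $\Lambda_T$ and $\partial_{\eta'}\Lambda_T$ can be truncated in the same way.

The truncated terms are stationary, ergodic and continuous in the parameters, with integrable envelopes. Apply the uniform ergodic theorem and then let $m\to\infty$. This shows that $\Lambda_T$ converges almost surely in $C^1$. At $(\eta_0,\eta_0)$ the limit vanishes and has partial derivatives $-A$ and $AJ$. The same truncation, with dominated convergence, gives the continuity of $J$ and $J_{\rm EM}$.

By the implicit function theorem, the iteration map $M_T$ converges in $C^1$ near $\eta_0$ to a map that fixes $\eta_0$ and has derivative $J$ there. Parts 1 and 2 follow from the inverse function theorem and the contraction principle.

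For part 3 we use the cone argument of stable manifold theory. Choose $\lambda\in(1,\rho(J))$ that is not the modulus of an eigenvalue. There are $\delta>0$, an invariant splitting $E_+\oplus E_-$ and norms such that $|Jx|\ge(\lambda+2\delta)|x|$ on $E_+$ and $|Jx|\le(\lambda-2\delta)|x|$ on $E_-$. Use the maximum norm on the sum, and take $\mathcal B$ convex with $\|DM_T-J\|\le\delta$ on $\mathcal B$.

Suppose two distinct points of $\mathcal B$ differ by $x$ with $|x_+|\ge|x_-|$. Their images then have the same property, and $|x_+|$ grows by a factor of at least $\lambda$. The two orbits cannot both stay in $\mathcal B$. Hence the points whose orbits stay in $\mathcal B$ form a Lipschitz graph over a subset of $E_-$, which is a null set. ∎

For the next lemmas, suppose that every row of $\Gamma$ equals $(\nu_k)$. Put
$$\bar h=\sum_k\nu_kh_k,\qquad w_k=\nu_kh_k/\bar h,\qquad S_k=\binom{1}{s_k},\qquad\Psi_k=\binom{1}{A_k^{-1}\psi_k}.$$
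Then $\mathbb E_k[\Psi_kS_k^\top]=I$. Let $G$ be the matrix with blocks $G_{jk}=\mathbb E_j[w_k\Psi_jS_k^\top]$.

For $\mathbf a=(a_k)$ and $\mathbf b=(b_k)$, write $\Psi_{\mathbf a}=a_{X_0}^\top\Psi_{X_0}(Y_0)$, $S_{\mathbf b}=b_{X_0}^\top S_{X_0}(Y_0)$ and $(\mathbf a,\mathbf b)=\sum_k\nu_ka_k^\top b_k$. With a bar denoting conditional expectation given $\mathbf Y$,
$$\mathbb E[\Psi_{\mathbf a}S_{\mathbf b}]=(\mathbf a,\mathbf b),\qquad \mathbb E[\bar\Psi_{\mathbf a}\bar S_{\mathbf b}]=(\mathbf a,G\mathbf b). \tag{2}$$

**Lemma A.1.** *Suppose that the components of all the $h_kS_k$ are linearly independent, as they must be if $\det G\ne0$. Then $\rho(J_{\rm EM})<1$, and $\det(I-J)$ is a positive multiple of $\det G$.*

*Proof.* Both $\zeta_t$ and $\zeta_t^{\rm EM}$ are martingale differences, so
$$A(I-J)=\sum_t\mathbb E\big[\bar\zeta_0(\bar\zeta_t^{\rm EM})^\top\big].$$
Regard $A$ and $A(I-J)$ as bilinear forms. The components of $\zeta_0$ span the direct sum of two spaces: the centred variables $\Psi_{\mathbf a}$, and the functions of $(X_{-1},X_0)$ that are centred in each argument. The same holds for $\zeta_0^{\rm EM}$, with $S_{\mathbf b}$ in the first space.

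The pairs $(X_t,Y_t)$ are independent. A doubly centred function is therefore orthogonal to every function of a single time and to every time shift of a doubly centred function. This remains true after conditioning on $\mathbf Y$. Hence both forms are block diagonal.

On the first block the forms are given by (2). Adjoining the constant function adds the eigenvalue 1, so this block contributes $\det G$ to $\det(I-J)$. On the second block both forms are symmetric, and the second is dominated by the first. The second is positive definite because the $w_k$ are linearly independent. This block thus contributes eigenvalues in $(0,1]$. For EM the same reasoning applies to the first block as well. ∎

In Lemmas A.2–A.5 we fix $\theta$ and consider the state with density $h=h_\theta$. We drop its index, let $n=2d+2$, and put $\ell=\log h$. The components of $S$ and $\Psi$ are bases of
$$\mathcal V_S=\operatorname{span}\{1,\ \partial_i\ell,\ y_i\partial_i\ell,\ \dot\ell : i\le d\},\qquad \mathcal V_\Psi=\mathcal W_1+\dots+\mathcal W_d+\mathbb R\dot\ell,$$
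respectively. Efficiency means $\mathcal V_S=\mathcal V_\Psi$. For points $x_1,\dots,x_n\in\mathbb R^d$, define
$$\mathcal D(x_1,\dots,x_n)=\det[S(x_1),\dots,S(x_n)]\cdot\det[\Psi(x_1),\dots,\Psi(x_n)].$$

**Lemma A.2.** *If $\mathcal D$ takes a negative value, then some model with all copula parameters equal to $\theta$ has $\det G<0$.*

*Proof.* If $\mathcal D(x_1,\dots,x_n)<0$, then $\sum_j h(x_j)\Psi(x_j)S(x_j)^\top$ has negative determinant. Let $O$ be a very large cube from which small congruent cubes around the $x_j$ have been removed. Then
$$N=\int_{O^c}\Psi S^\top h\,dy$$
has negative determinant. We fix $O$, and choose constants $R$, $L>2R$, $W$ and $\sigma$, in that order.

State 0 has density $h$. Add one state for each point $\mu_k\in L\sigma\mathbb Z^d$ whose lattice cell, centred at $\mu_k$, meets $O$. Give it location $\mu_k$, all scales equal to $\sigma$, and weight $\nu_k=W\sigma^d\nu_0$. A linear change of parameters does not affect $\det G$, so we may take $S_k(y)=S((y-\mu_k)/\sigma)$, and likewise for $\Psi_k$. Below, $Z$ has density $h$, and $|\mathbf a|^2=(\mathbf a,\mathbf a)$.

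*The added states decouple.* Let $Q_k=\mu_k+\sigma[-R,R]^d$ for $k\ge1$; these cubes are disjoint. For $\mathbf a$ with $a_0=0$, predict $\Psi_{\mathbf a}$ by $\sum_{k\ge1}\mathbb 1_{Q_k}(Y_0)\,a_k^\top\Psi_k(Y_0)$. Let $m_R$ be the maximum of $|\Psi|+|S|$ on $[-R,R]^d$. Conditional expectation is the best predictor, so
$$\|\Psi_{\mathbf a}-\bar\Psi_{\mathbf a}\|_2^2\le2|\mathbf a|^2\,\mathbb E\big[|\Psi(Z)|^2;\,|Z|_\infty>R\big]+2m_R^2\sum_{k\ge1}|a_k|^2\,\mathbb P(Y_0\in Q_k,X_0\ne k).$$
Let $h^*$ be the maximum of $h$ within distance 1 of $O$. The added states have equal weights and are lattice translates of one another. Hence, for small $\sigma$,
$$\mathbb P(Y_0\in Q_k,X_0\ne k)\le\nu_k\big\{\mathbb P(|Z|_\infty\ge L-R)+(2R)^dh^*/W\big\}.$$
Given $\epsilon>0$, successively large choices of $R$, $L$ and $W$ yield $\|\Psi_{\mathbf a}-\bar\Psi_{\mathbf a}\|_2\le\epsilon|\mathbf a|$. The same bound holds for $S_{\mathbf b}$ when $b_0=0$.

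By (2), $(\mathbf a,(I-G)\mathbf b)=\mathbb E[(\Psi_{\mathbf a}-\bar\Psi_{\mathbf a})(S_{\mathbf b}-\bar S_{\mathbf b})]$. The Cauchy–Schwarz inequality now gives, in the operator norm of $|\cdot|$,
$$\|G-\operatorname{diag}(G_{00},I)\|\le2C\epsilon,\qquad C^2=\mathbb E|\Psi(Z)|^2+\mathbb E|S(Z)|^2 .$$
This bound does not depend on the number of states.

*State 0 is visible only outside $O$.* On $O$ we have $w_0\le h^*/(W\min_{|y|_\infty\le L}h(y))$, which is small for large $W$. Outside $O$,
$$\mathbb E_0[(1-w_0)\mathbb 1_{O^c}]\le W\sigma^d\sum_{k\ge1}\mathbb P(\mu_k+\sigma Z\notin O).$$
The right side tends to zero with $\sigma$. Indeed, there are $O(\sigma^{-d})$ terms. Those with $\mu_k$ at distance more than $\delta$ from $O^c$ tend to zero uniformly. The others contribute at most a constant times the volume of the $2\delta$-neighbourhood of $\partial O$, which vanishes as $\delta\to0$. Since $|\Psi||S|$ is integrable, we can make $G_{00}$ as close to $N$ as we wish.

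We can therefore arrange that $\|G-\operatorname{diag}(N,I)\|<1/\max(1,\|N^{-1}\|)$. Every matrix on the segment joining $G$ to $\operatorname{diag}(N,I)$ is then invertible. So $\det G$ has the sign of $\det N$. ∎

**Lemma A.3.** *If $\mathcal D\ge0$ everywhere, then $\mathcal V_S=v\,\mathcal V_\Psi$ for some positive analytic function $v$.*

*Proof.* Wherever $\partial_1\ell\,\partial_2\ell\ne0$, the coordinates $y_1$ and $y_2$ are smooth functions of $S$. Hence $S,\partial_1S,\partial_2S$ are linearly independent at some point. So are $\Psi,\partial_1\Psi$. The values of $S$ span $\mathbb R^n$, so any independent family can be completed to a basis by values of $S$. The same holds for $\Psi$.

Finitely many nonzero analytic functions have a common point at which none vanishes. We may thus choose $x_0,x_1,\dots,x_n$ so that $[S(x_1),\dots,S(x_n)]$ is nonsingular, and remains so after any one of these changes:

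- (a) one column is replaced by $S(x_0)$;
- (b) the first column is replaced by $\partial_1S(x_2)$;
- (c) three columns are replaced by $S(x_0),\partial_1S(x_0),\partial_2S(x_0)$.

We also require nonsingularity, (a) and (b) for $\Psi$. Change bases so that $S(x_j)=\Psi(x_j)=e_j$ for $1\le j\le n$. This preserves $\mathcal D\ge0$. Superscripts will denote coordinates in the new bases.

By (a), the closed one-forms
$$\alpha_{ij}=d\log|S^i/S^j|,\qquad\beta_{ij}=d\log|\Psi^i/\Psi^j|$$
are defined on a ball around $x_0$. By (c), after shrinking the ball, $\alpha_{ij}$ and $\alpha_{jk}$ are pointwise independent for distinct $i,j,k$.

In $\mathcal D$, replace $x_i$ and $x_j$ by $y$ and $y+\tau e$. Divide by $\tau^2$ and let $\tau\to0$. We obtain
$$S^iS^j\Psi^i\Psi^j\,\alpha_{ij}(e)\,\beta_{ij}(e)\ge0\quad\text{for every direction }e .$$
A product of two linear forms, the first of them nonzero, has constant sign only if the second is a multiple of the first. Thus $\beta_{ij}=q_{ij}\alpha_{ij}$ for some functions $q_{ij}$.

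The identities $\alpha_{ij}+\alpha_{jk}=\alpha_{ik}$ and $\beta_{ij}+\beta_{jk}=\beta_{ik}$ show that all the $q_{ij}$ equal one function $q$. Closedness gives $dq\wedge\alpha_{ij}=0$ for all $i,j$, so $q$ is constant. Clearing denominators in $\beta_{12}=q\alpha_{12}$ gives
$$S^1S^2(\Psi^2\partial_1\Psi^1-\Psi^1\partial_1\Psi^2)=q\,\Psi^1\Psi^2(S^2\partial_1S^1-S^1\partial_1S^2).$$
By analyticity this holds on all of $\mathbb R^d$. Differentiate it with respect to $y_1$ at $x_2$, where $S^1=\Psi^1=0$ and $S^2=\Psi^2=1$. The result is $(1-q)\,\partial_1S^1(x_2)\,\partial_1\Psi^1(x_2)=0$. By (b), $q=1$.

Thus $S^i/\Psi^i$ is, up to constant factors, the same function for every $i$. In the original bases this says that $MS=v\Psi$ on the ball, for an invertible matrix $M$ and a function $v$. The first component of $\Psi$ is 1, so $v=(MS)_1$. The identity therefore extends to $\mathbb R^d$. Since $S$ never vanishes, neither does $v$, and we may take it to be positive. ∎

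**Lemma A.4.** *If $\mathcal V_S=v\,\mathcal V_\Psi$ with $v>0$, then $v$ is constant.*

*Proof.* Let $Z$ have density $h$. We have $v\in\mathcal V_S$, and we normalize so that $\mathbb Ev(Z)=1$. Conditional expectation given $Z_i$ maps $\mathcal V_S$ into $\mathcal W_i$. Put $v_i=\mathbb E[v\mid Z_i]$.

For $g\in\mathcal W_i$ we have $gv\in\mathcal V_S$, so $gv_i\in\mathcal W_i$. All powers of $v_i$ therefore lie in a finite-dimensional space. Being continuous, $v_i$ must be constant, and so $v_i=1$. The coefficients in $v$ of the location and scale scores must then vanish. Hence $v=1+\beta\dot\ell$.

Suppose that $\beta\ne0$. Since $1\in\mathcal V_S$, we have $1/v\in\mathcal V_\Psi$. So for some real $\gamma$,
$$\frac1v+\gamma v=g:=\sum_ig_i(y_i),\qquad g_i\in\mathcal W_i .$$
Because $v_i=1$ for all $i$, we have $\operatorname{Cov}(v,g)=0$. As $v$ is not constant, $x\mapsto1/x+\gamma x$ cannot be strictly monotone on the range of $v$. It follows that $\gamma>0$ and that $v-\gamma^{-1/2}$ takes both signs.

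The zero set of $v-\gamma^{-1/2}$ is the set on which $g$ is minimal, namely $\prod_i\arg\min g_i$. Suppose that two of the analytic functions $g_i$ were nonconstant. This set would then lie in a locally finite union of affine subspaces of codimension two. The complement of such a union is connected and dense, so $v-\gamma^{-1/2}$ could not take both signs.

Hence $g$ depends on at most one coordinate $y_i$. On each hyperplane where $y_i$ is fixed, $v$ takes at most two values, and is therefore constant. Then $v=v_i=1$, a contradiction. ∎

**Lemma A.5.** *If $\mathcal V_S=\mathcal V_\Psi$, then the coordinates of $h$ are independent, except possibly for one bivariate normal pair.*

*Proof.* For each $i$ there are constants $\alpha_i,\beta_i$ and functions $g_i,\tilde g_i\in\sum_j\mathcal W_j$ with
$$\partial_i\ell=g_i+\alpha_i\dot\ell,\qquad y_i\partial_i\ell=\tilde g_i+\beta_i\dot\ell .$$
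For $j\neq i$, apply $\partial_i\partial_j$ to both equations and eliminate $\partial_i^2\partial_j\ell$. This gives
$$\partial_i\partial_j\ell=(\beta_i-\alpha_iy_i)\,\partial_i\partial_j\dot\ell. \tag{3}$$
If all mixed derivatives of $\ell$ vanish, then $h$ is a product. Otherwise, say that $m=\partial_1\partial_2\ell\not\equiv0$. Comparing (3) for $(i,j)=(1,2)$ and $(2,1)$ gives $\alpha_1=\alpha_2=0$ and $\beta_1=\beta_2\ne0$.

Now $m=\partial_2g_1=\partial_1g_2$ depends only on $y_2$ and only on $y_1$, so it is a nonzero constant. Hence $y_i\in\mathcal W_i$ for $i=1,2$. That is, $y=\kappa_0+(\kappa_1+\kappa_2y)f_i'(y)/f_i(y)$ for some constants. If $\kappa_2\ne0$, the absence of a pole forces $f_i'/f_i$ to be constant, which is impossible. So $f_1$ and $f_2$ are normal, and $\mathcal W_1,\mathcal W_2$ consist of the polynomials of degree at most two.

A pair $\{j,k\}\ne\{1,2\}$ omits some $i\in\{1,2\}$. Applying $\partial_j\partial_k$ to $y_ig_i=\tilde g_i+\beta_i\dot\ell$ gives $\partial_j\partial_k\dot\ell=0$. Then $\partial_j\partial_k\ell=0$ by (3).

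Thus $\ell=my_1y_2+\sum_i\ell_i(y_i)$, with $\ell_i'\in\mathcal W_i$ for $i=1,2$. The functions $\ell_1$ and $\ell_2$ are at most cubic, and integrability excludes cubic terms. ∎

**Proof of Theorem 3.1 and Corollary 3.1.** If IFM is efficient at $\theta$, then $\zeta_0$ is an invertible linear transform of $\zeta_0^{\rm EM}$. Hence $J=J_{\rm EM}$ and $\rho(J)\le1$.

If IFM is not efficient, then $\mathcal D$ takes a negative value, by Lemmas A.3 and A.4. Lemmas A.1 and A.2 then supply a model with $\det(I-J)<0$ and $\rho(J_{\rm EM})<1$. Both inequalities persist on an open set, by Proposition 2.1. The last assertion of the theorem is Lemma A.5.

Now let $d=2$, and suppose that $\rho(J)\le1$ always. Each $h_\theta$ is then a product or a bivariate normal density. They cannot all be products, since $\dot\ell\not\equiv0$. So $f_1$ and $f_2$ are normal, and every $h_\theta$ is normal. Conversely, in the normal family both $\mathcal V_S$ and $\mathcal V_\Psi$ are the six-dimensional space of polynomials of degree at most two.

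For $d\ge3$, an exchangeable copula cannot have exactly one dependent pair. ∎

**Proof of Theorem 2.1.** We expand around coalescing states, as is customary for mixtures (Chen, 1995; Ho and Nguyen, 2016). Lemma A.1 holds unchanged when the scales are known, and we take $\sigma=1$.

Use the coordinates $x=(y_1+y_2)/\sqrt2$ and $z=(y_1-y_2)/\sqrt2$. Put $D=-\partial_x$, $\dot h=\partial_\theta h$ and $t=\Delta/\sqrt2$, so that $t^2=c\theta/2$. After centring, the states are the translates of $h=h_\theta$ by $\pm t$ in the $x$ direction.

Since $\det A_k>0$, the sign of $\det G$ is that of $\det\int PQ^\top/\bar h$. Here $P$ and $Q$ list both translates of the functions
$$(h,\ xh,\ zh,\ \dot h)\qquad\text{and}\qquad(h,\ Dh,\ -\partial_zh,\ \dot h),$$
respectively.

We apply the same invertible linear map to both lists, which preserves the sign. Number the four functions in either list as $F_0,\dots,F_3$. Replace the two translates of each $F$ by
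$$F^\pm:\qquad F^+=\frac{F(x-t)+F(x+t)}2,\qquad F^-=\frac{F(x-t)-F(x+t)}{2t}.$$
Then replace $F_0^-$ by $(F_0^--F_1^+)/\theta$.

Let $\varphi$ be the standard bivariate normal density and $\Phi$ the standard normal distribution function. Put $g=2\Phi-1$, $B=g(y_1)g(y_2)$ and $\delta=x-\partial_x$. The Frank density satisfies $h=\varphi\{1+\theta B/2+O(\theta^2)\}$. After division by $\varphi$, seven entries of each list tend, as $\theta\to0$, to the same functions:
$$1,\quad x,\quad z,\quad B/2,\quad x^2-1,\quad xz,\quad\delta B/2. \tag{4}$$
For the remaining entry, Taylor expansion gives
$$\begin{aligned}Q:&\quad F_0^--F_1^+=-\tfrac13t^2D^3h+O(t^4),\\ P:&\quad F_0^--F_1^+=(Dh-xh)+t^2\{\tfrac16D^3h-\tfrac12D^2(xh)\}+O(t^4).\end{aligned}$$
After division by $\theta\varphi$, these tend to $-cH/6$ and $r-cH/6$, where $H=x^3-3x$ and $r=-\partial_xB/2$.

The Frank density is smooth and positive on the closed unit square, jointly in $\theta$. All entries are therefore bounded by $C\varphi e^{C|y|}$, while $\bar h\ge C^{-1}\varphi e^{-C|y|}$. Dominated convergence applies, locally uniformly in $c>0$. The functions (4) are linearly independent, so the determinant tends to their Gram determinant times
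$$\frac c6\Big(\frac c6\|H^\perp\|^2-\langle r,H^\perp\rangle\Big). \tag{5}$$
Here inner products are in $L^2(\varphi)$, and $H^\perp$ is the residual of $H$ after projection on (4).

By parity under $y\mapsto-y$, and because $H$ and $\delta B$ are orthogonal to $x$ and $z$, only $\delta B$ contributes to the projection. For a standard normal argument,
$$\mathbb Eg^2=\tfrac13,\quad\mathbb Eg'=\tfrac1{\sqrt\pi},\quad\mathbb Eg'''=-\tfrac1{2\sqrt\pi},\quad\mathbb E(g')^2=\tfrac2{\sqrt3\pi},\quad\mathbb Egg''=-\tfrac1{\sqrt3\pi}.$$
Put $b=1/(3\sqrt3\pi)$. Since $\delta$ is the adjoint of $\partial_x$,
$$\begin{aligned}\langle H,\delta B\rangle&=3\,\mathbb E\partial_x^2B=3/\pi, &\|\delta B\|^2&=\|B\|^2+\|\partial_xB\|^2=\tfrac19+2b,\\ \langle r,H\rangle&=-\tfrac12\mathbb E\partial_x^4B=1/(2\pi), &\langle r,\delta B\rangle&=-\tfrac12\langle B,\partial_x^2B\rangle=b/2.\end{aligned}$$
Consequently
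$$\|H^\perp\|^2=6-\frac{9/\pi^2}{1/9+2b}>0,\qquad\langle r,H^\perp\rangle=\frac{1/9-b}{2\pi(1/9+2b)}>0 .$$
The ratio $6\langle r,H^\perp\rangle/\|H^\perp\|^2$ equals $c_*$. Hence (5) has the sign of $c-c_*$.

The Gram matrix of the transformed list $Q$ has a nonsingular limit, because $H^\perp\ne0$. So Lemma A.1 applies for small $\theta$, locally uniformly in $c$. The final assertion follows from the intermediate value theorem. ∎

**Proof of Theorem 3.2.** Put $\epsilon=\sqrt{1-\theta^2}$, and let $\varphi$ now be the univariate standard normal density. Define
$$z_1=\operatorname{arsinh}y_2,\quad z_2=\operatorname{arsinh}(y_2-2\sinh a),\quad\xi_1=\frac{y_1-\theta z_1}\epsilon,\quad\xi_2=\frac{y_1-2a-\theta z_2}\epsilon .$$
In state $k$, the variables $\xi_k$ and $z_k$ are independent standard normals. Moreover $h_k=\epsilon^{-1}\varphi(\xi_k)g_k(y_2)$, where $g_k$ is the second marginal density. We write $\mathcal P$ for any term bounded by a fixed polynomial in the $|\xi_k|$ and $|z_k|$, uniformly over $\theta\ge1/2$.

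*The overlap.* The difference
$$m=\xi_1-\xi_2=\frac{\theta\,\chi(y_2)+2a(1-\theta)}{\epsilon},\qquad\chi=2a-z_1+z_2,$$
depends only on $y_2$. The function $\chi$ decreases up to $\sinh a$ and increases afterwards. At $\sinh a$ it vanishes, with second derivative $2\lambda$, where $\lambda=\sinh a/\cosh^3a$. So $m\ge c\epsilon^{-1}\min\{1,(y_2-\sinh a)^2\}$. If $y_2=\sinh a+\epsilon^{1/2}u$, then $m\to\lambda u^2$.

Using $\sqrt{\varphi(\xi)\varphi(\xi-m)}=e^{-m^2/8}\varphi(\xi-m/2)$ and integrating over $y_1$ first, we obtain
$$\int\sqrt{h_1h_2}\,|\mathcal P|\,dy=O(\epsilon^{1/2}). \tag{6}$$
The same bounds show that $\epsilon^{-1/2}$ times the part of this integral with $|u|>L$ has a limit superior that vanishes as $L\to\infty$.

Local decoding is at least as accurate as choosing the larger of $h_1(Y_t)$ and $h_2(Y_t)$. Its loss is therefore at most $\int\min(h_1,h_2)=O(\epsilon^{1/2})$. This proves part 1.

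*The scores.* Traces are invariant under reparametrization, so we use $\log\epsilon$ as the copula parameter. Drop the state index. Direct differentiation shows that the scores for the four marginal parameters and for the copula are
$$s_{\rm m}=\epsilon^{-1}\xi\,e(z)+\mathcal P,\qquad s_{\rm c}=\xi^2-1-\epsilon\xi z/\theta,$$
where $e(z)=(1,\ z,\ -1/\cosh z,\ -\tanh z)^\top$.

Let $\tilde\psi=A_k^{-1}\psi_k$. Its first four components are the marginal influence functions $\tilde\psi_{\rm m}=\iota(z)+\epsilon\mathcal P$, with
$$\iota(z)=\Big(z,\ \frac{z^2-1}2,\ \frac{q(z)}{I_\mu},\ \frac{q(z)\sinh z-1}{I_\sigma}\Big)^\top,\qquad q(z)=\frac{z+\tanh z}{\cosh z}.$$
Here $I_\mu$ and $I_\sigma$ are the location and scale informations of $f_2$.

The fifth component is $(s_{\rm c}-\mathbb E[s_{\rm c}s_{\rm m}^\top]\tilde\psi_{\rm m})/\mathbb Es_{\rm c}^2$. It is of type $\mathcal P$, because $\mathbb E[(\xi^2-1)\xi e(z)]=0$. Therefore
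$$\tilde\psi=\mathcal P,\qquad s=\epsilon^{-1}\mathcal P,\qquad\tilde\psi^\top s=\epsilon^{-1}\xi\,\kappa(z)+\mathcal P, \tag{7}$$
where $\kappa=\iota^\top e$. The function $\kappa$ is odd and analytic, and $\kappa(z)=z^3/2+O(z)$ as $z\to\infty$. Its zeros form the discrete set in the statement, and it is positive for large $z$.

*The trace.* Put $C_t=\operatorname{Cov}(\mathbb 1\{X_0=1\},\mathbb 1\{X_t=1\}\mid\mathbf Y)$. Since $A$ is block diagonal,
$$\operatorname{tr}J=\operatorname{tr}J_{\Gamma\Gamma}+\sum_{k=1}^2\nu_k^{-1}\sum_{t\in\mathbb Z}\mathbb E\big[C_t\,\tilde\psi_k(Y_0)^\top s_k(Y_t)\big]. \tag{8}$$
The first term is a sum of expected conditional covariances of bounded functions of the states. They are dominated by $C\varrho^{|t|}$, and each tends to zero by part 1. So this term is $o(1)$.

For $t\ne0$, let $\Pi$ be the $2\times2$ table of probabilities of $(X_0,X_t)$ given all observations except $Y_0$ and $Y_t$. Its entries are bounded below by a constant depending only on $\Gamma$, and $|\det\Pi|\le\varrho^{|t|}$ by (F). The full posterior table is proportional to $h_j(Y_0)\Pi_{jk}h_k(Y_t)$, and its determinant is $C_t$. Hence
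$$|C_t|\le C\varrho^{|t|}\,\frac{h_1h_2}{(h_1+h_2)^2}(Y_0)\,\frac{h_1h_2}{(h_1+h_2)^2}(Y_t).$$
The density of $(Y_0,Y_t)$ is at most $(h_1+h_2)\otimes(h_1+h_2)$. By (6) and (7), the terms with $t\ne0$ contribute $O(\epsilon^{1/2}\cdot\epsilon^{-1/2})=O(1)$ in total.

For $t=0$, let $p_k=\mathbb P(X_0=k\mid Y_j,\ j\ne0)$. These probabilities stay in a compact subset of $(0,1)$ that depends only on $\Gamma$. For any integrable $F$,
$$\mathbb E[C_0F(Y_0)]=\mathbb E\int\frac{p_1h_1\,p_2h_2}{p_1h_1+p_2h_2}\,F\,dy,$$
and the fraction is at most $\sqrt{h_1h_2}$.

Insert (7) and change variables to $\xi=\xi_1$ and $u$. In the limit, $z_1\to a$ and $z_2\to-a$, while $g_1$ and $g_2$ both tend to $f_2(\sinh a)$. The tail bound following (6) justifies passing to the limit, uniformly in $p_1$. We obtain
$$\epsilon^{1/2}\operatorname{tr}J=\kappa(a)f_2(\sinh a)\,\mathbb E\iint\Big(\frac\xi{\nu_1}-\frac{\xi-\lambda u^2}{\nu_2}\Big)\,\omega(\xi,u)\,d\xi\,du+o(1),$$
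where
$$\omega=\frac{p_1\varphi(\xi)\,p_2\varphi(\xi-\lambda u^2)}{p_1\varphi(\xi)+p_2\varphi(\xi-\lambda u^2)} .$$

For $u\ne0$, the ratio $\omega/\varphi(\xi)$ is strictly increasing in $\xi$, so $\int\xi\,\omega\,d\xi>0$. Similarly, $\omega/\varphi(\xi-\lambda u^2)$ is strictly decreasing, so $\int(\xi-\lambda u^2)\,\omega\,d\xi<0$. The double integral is thus a positive continuous function of $p_1$, and is bounded away from zero.

It follows that $\operatorname{tr}J$ has the sign of $\kappa(a)$, and that $|\operatorname{tr}J|\ge c\epsilon^{-1/2}$. As $J$ has twelve eigenvalues and $\epsilon^2\asymp1-\theta$, this proves part 3 and the final assertion.

*Baum–Welch.* The rescaled score $(\epsilon s_{\rm m},s_{\rm c})$ is of type $\mathcal P$. Its covariance matrix tends to that of $(\xi e(z),\xi^2-1)$, which is nonsingular. In the version of (8) for $J_{\rm EM}$, the factors evaluated at $Y_0$ and at $Y_t$ are therefore both of type $\mathcal P$. The preceding bounds give $\operatorname{tr}J_{\rm EM}=o(1)+O(\epsilon^{1/2})$. The eigenvalues of $J_{\rm EM}$ are nonnegative, so part 2 follows. ∎
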